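\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Error Bound for Distributed Coding in a Large Noisy Sparse Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the graph code of Yang, Kar and Grover, which collects one bit from each of $N$ agents over erasure links using a random inter-agent graph with $\Theta(N\log N)$ edges. Their main theorem bounds the error probability when the links are not too noisy, and its proof sums over messages of every Hamming weight. We replace that sum by one observation: if the rows of a binary matrix are dependent, then some row is zero or the sum of some two rows lies in the span of the others. This proves their inequality, under their hypotheses and without its exponential term, for all $N$ meeting an explicit largeness condition. Some condition on $N$ is necessary, because the printed inequality can fail at a fixed $N$ owing to a slip in one constant. With that constant corrected, we also prove the inequality at every $N$ for which the mean degree exceeds $1$ and is at most $N/2$.
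\end{abstract}

\section{Introduction}
Suppose that $N$ agents hold one bit each, and that a sink must learn all the bits through erasure channels. Plain repetition takes $\Theta(N\log N)$ transmissions. Yang, Kar and Grover~\cite{YKG} showed that, if the erasure probability is small enough, $2N$ transmissions to the sink suffice after $\Theta(N\log\log N)$ broadcasts in a sparse random graph on the agents. Their scheme carries the broadcast count of Gallager~\cite{Gal} from complete graphs over to sparse ones; see also~\cite{YKG2}. The main theorem behind it is an upper bound on the ensemble error probability~\cite[Theorem~2]{YKG}. In this paper, we give a short proof of that theorem. The converse bounds in~\cite[Theorem~1]{YKG} are a separate result, which we do not treat.

The proof in~\cite[Section~IV-B, Appendices~B--D]{YKG} takes a union bound over all $2^N-1$ competing messages. For each Hamming weight, it estimates the joint effect of the graph and of the encoding noise on a parity. It then splits the sum at weight $\Theta(N/\log N)$ and treats the two ranges by different methods. Sums over weights are common in this area. They appear in the study of low-density generator matrix (LDGM) codes by Makhdoumi Kakhaki \emph{et al.}~\cite{Kak} and, again in two ranges, in the simple nonsingularity proofs of Ferber, Kwan and Sauermann~\cite[Lemma~3.1]{FKS}.

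From the viewpoint of random matrices, erasure decoding is a question of rank. Our one tool is the elementary subspace bound known as Odlyzko's lemma~\cite{Odl}, whose proof we include. Applying it to one row at a time is standard; see Bl\"omer, Karp and Welzl~\cite{BKW}, and Nguyen and Paquette~\cite[Lemma~2.3, Corollary~A.6]{NP}. So is setting aside dependencies with small support before testing a row against the span of the others~\cite[Lemma~2.1]{FKS}. The one-row bound, however, does not reach the exponent printed in~\cite{YKG}. We apply the lemma to the \emph{sum of two rows}, a step that we have not seen in earlier work. Our contributions are as follows:
\begin{itemize}
\item we prove the printed inequality of~\cite{YKG} for all large $N$ (Theorem~\ref{main}), by a union bound over single rows and pairs of rows;
\item we remove the encoding noise from the analysis by a single conditioning (Lemma~\ref{reduction});
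\item we show that the printed inequality cannot hold for all $N$, and we prove the corrected finite-length inequality for edge probability at most $1/2$ (Theorem~\ref{finite}).
\end{itemize}

\section{System Model and Problem Formulation}
We use the model and the scheme of~\cite{YKG}. Logarithms are natural, and linear algebra is over $\mathbb{F}_2$. Fix constants $\epsilon\in(0,1)$, $p_{\rm ch}\in(0,\frac12)$ and $c>0$. Throughout, we assume
\begin{equation}\label{standing}
c\log N>1,\qquad p:=\frac{c\log N}{N}\le\frac12 .
\end{equation}
The first condition is stated in~\cite{YKG}, and the second is used implicitly there. Both hold for all large $N$.

Agent $v_i$, $1\le i\le N$, holds a bit $x_i$ and has a link to the sink. The directed inter-agent graph $\mathcal{G}$ has an adjacency matrix $\mathbf{A}$ with i.i.d.\ Bernoulli$(p)$ entries, where $A_{ij}=1$ denotes a link from $v_i$ to $v_j$. Loops are treated like other links. Each use of each link is erased independently with probability $\epsilon$.

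\subsection{In-network Computing Scheme}
In the first step, every agent broadcasts its bit $t$ times to its out-neighbors. Here $t=\log(c\log N/p_{\rm ch})/\log(1/\epsilon)$, rounded up if necessary, so that a link loses all $t$ copies with probability
\begin{equation}\label{theta}
\theta:=\epsilon^t\le\frac{p_{\rm ch}}{Np}.
\end{equation}
If $v_j$ has heard from all its in-neighbors, it forms the parity $y_j=\sum_iA_{ij}x_i$. Otherwise $y_j$ counts as erased. In the second step, $v_j$ sends $x_j$ and $y_j$ to the sink, once each. An error occurs if the unerased symbols do not determine $\mathbf{x}=(x_1,\dots,x_N)$. We write $P_e^{(N)}(\mathbf{x})$ for the error probability averaged over $\mathcal{G}$.

\subsection{The Bound of Yang, Kar and Grover}
For a constant $\eta>0$, put
\[
\varepsilon_0=\Big(\frac{2}{1-1/e}+1\Big)p_{\rm ch}+\epsilon,\qquad \beta=1-\varepsilon_0,
\]
\[
b_\eta=\frac{\beta}{2}\Big(1-\frac{1-e^{-2c\eta}}{2}\Big)=\frac{\beta}{4}\big(1+e^{-2c\eta}\big).
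\]
Theorem~2 of~\cite{YKG} asserts that, if $\epsilon<b_\eta$, then for all $\mathbf{x}$,
\begin{equation}\label{target}
P_e^{(N)}(\mathbf{x})\le(1-b_\eta)^N+\eta e\epsilon\,\frac{N^{2-c\beta(1-c\eta)}}{\log N},
\end{equation}
so that the decay is polynomial when $c\beta(1-c\eta)>2$.

\section{Main Technique: Adding Two Rows}
\begin{lemma}\label{odlyzko}(Odlyzko's Lemma)
Let $\mathbf{w}\in\mathbb{F}_2^m$ have i.i.d.\ Bernoulli$(s)$ entries with $s\le\frac12$, and let $V$ be a fixed subspace of dimension at most $d$. Then $\Pr(\mathbf{w}\in V)\le(1-s)^{m-d}$.
\end{lemma}
\begin{proof}
Choose $\dim V$ coordinates whose values determine a vector of $V$, and condition on these coordinates of $\mathbf{w}$. For $\mathbf{w}$ to lie in $V$, each of the other $m-\dim V\ge m-d$ coordinates must take a prescribed value. They do so independently, each with probability at most $1-s$.
\end{proof}

\begin{lemma}\label{pairs}
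Let $\mathbf{B}$ be a $k\times m$ matrix with i.i.d.\ Bernoulli$(\rho)$ entries, and let $\sigma=2\rho(1-\rho)$. The rows of $\mathbf{B}$ are linearly dependent with probability at most
\begin{equation}\label{pairbound}
k(1-\rho)^m+\binom k2(1-\sigma)^{m-k+2}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose a nonempty set of rows sums to zero. If the set has one element, $\mathbf{B}$ has a zero row, which gives the first term. Otherwise, the sum of any two rows in the set lies in the span of the other $k-2$ rows of $\mathbf{B}$. The sum of a fixed pair of rows is independent of the other rows and has i.i.d.\ Bernoulli$(\sigma)$ entries, with $\sigma\le\frac12$. Lemma~\ref{odlyzko} and a union bound over pairs give the second term.
\end{proof}

\begin{remark}
Lemma~\ref{odlyzko} gives up about $k$ of the $m$ coordinates, while adding two sparse rows nearly doubles the density. For $k\le m/2$ the doubling makes up for the loss. The hypothesis $\epsilon<b_\eta$ will supply this factor of two.
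\end{remark}

\section{Analysis of the Error Probability}
\begin{theorem}\label{main}(Upper Bound with the Printed Constants)
Assume~\eqref{standing}. If $2\epsilon\le\beta$, then for all $\mathbf{x}$,
\begin{equation}\label{ours}
P_e^{(N)}(\mathbf{x})\le\epsilon N^{2-c\beta(1-4p)}=(1+o(1))\,\epsilon N^{2-c\beta}.
\end{equation}
In particular, if $\eta>0$ and $\epsilon<b_\eta$, then~\eqref{target} holds, even without its first term, whenever
\begin{equation}\label{large}
e\eta\,N^{c\beta(c\eta-4p)}\ge\log N,
\end{equation}
and hence for all sufficiently large $N$.
\end{theorem}
\begin{proof}
See Section~\ref{proofsec}.
\end{proof}

As in~\cite{YKG}, the ensemble bound yields individual sparse graphs and LDGM codes.

\begin{corollary}\label{sparse}
Suppose $2\epsilon\le\beta$ and $c\beta>2$. For all large $N$, there is a graph with fewer than $2cN\log N$ edges on which the scheme has error probability $\mathcal{O}(N^{2-c\beta})$. Its adjacency matrix $\mathbf{A}$ gives a rate-$\frac12$ code with generator matrix $[\mathbf{I},\mathbf{A}]$ that meets the same bound on a point-to-point channel with erasure probability $\epsilon$.
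\end{corollary}
\begin{proof}
See Appendix~\ref{appsparse}.
\end{proof}

\subsection{Gap Between the Printed and the Finite-length Bounds}
Condition~\eqref{large} does not appear in~\cite{YKG}, but~\eqref{target} is false without some condition on $N$. If $v_1$ has no out-edge and $x_1$ is erased on its way to the sink, an error occurs. Thus $P_e^{(N)}(\mathbf{x})\ge\epsilon(1-p)^N$. Take $\epsilon=p_{\rm ch}=0.1$, $c=5$ and $N=1000$. Then $\beta\approx0.484$, so $\epsilon<\beta/4<b_\eta$ for every $\eta$, and the lower bound exceeds $10^{-17}$. As $\eta\to0$, the right side of~\eqref{target} tends to $(1-\beta/2)^{1000}<10^{-100}$.

The cause is one step in the estimate for large weights in~\cite[Appendix~D]{YKG}, where $\frac{1-e^{-2c\eta}}{2}$ is replaced by the larger number $1-\frac{1-e^{-2c\eta}}{2}$. Without this replacement, that argument leads to the smaller constant
\[
b'_\eta=\frac{\beta}{4}\big(1-e^{-2c\eta}\big)
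\]
in both the hypothesis and the conclusion. We recover this finite-length statement as well. Its hypothesis is stronger, and the usual one-row bound is enough.

\begin{theorem}\label{finite}(Upper Bound with the Corrected Constant)
If $\eta>0$ and $\epsilon<b'_\eta$, then~\eqref{target} holds with $b'_\eta$ in place of $b_\eta$, for all $\mathbf{x}$ and every $N$ satisfying~\eqref{standing}.
\end{theorem}
\begin{proof}
See Appendix~\ref{appfinite}.
\end{proof}

\subsection{An Upper Bound on the Error Probability}\label{proofsec}
A parity with many inputs is more likely to be lost, so the erasures are not independent of $\mathbf{A}$. The next lemma shows that this dependence only lowers the density of the surviving columns.

\begin{lemma}\label{reduction}
There are $q,\rho\in(0,1)$ with
\begin{equation}\label{qrho}
\rho\le p,\qquad q\rho\ge\beta p,
\end{equation}
and the following property. Let $K\sim\text{Binomial}(N,\epsilon)$ and $M\sim\text{Binomial}(N,q)$ be independent. For every $\mathbf{x}$, $P_e^{(N)}(\mathbf{x})$ equals the probability that a $K\times M$ matrix with i.i.d.\ Bernoulli$(\rho)$ entries has linearly dependent rows.
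\end{lemma}
\begin{proof}
Let $S$ index the bits $x_i$ that the sink misses, and let $T$ index the parities that it receives. After subtracting the known bits, the sink has a linear system for $(x_i)_{i\in S}$ with matrix $\mathbf{B}=(A_{ij})_{i\in S,j\in T}$. An error occurs exactly when the rows of $\mathbf{B}$ are dependent.

Independently, each ordered pair $(i,j)$ is a non-link (probability $1-p$), a link that delivers $x_i$ (probability $p(1-\theta)$), or a link that loses all $t$ copies (probability $p\theta$). We have $j\in T$ exactly when no pair $(i,j)$ is of the third kind and the transmission of $y_j$ is not erased. These events are independent for different $j$, and $S$ is independent of $(\mathbf{A},T)$. Conditioning on $j\in T$ restricts each pair $(i,j)$ separately. Hence $K=|S|$ and $M=|T|$ have the stated law and, given $S$ and $T$, the entries of $\mathbf{B}$ are i.i.d.\ Bernoulli$(\rho)$, where
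\[
q=(1-\epsilon)(1-p\theta)^N,\qquad \rho=\frac{p(1-\theta)}{1-p\theta}\le p.
\]
Since $\theta\le Np\theta\le p_{\rm ch}$ by~\eqref{standing} and~\eqref{theta},
\[
q\rho/p\ge1-\epsilon-Np\theta-\theta\ge1-\epsilon-2p_{\rm ch}\ge\beta.\qedhere
\]
\end{proof}

It remains to average~\eqref{pairbound} over $K$ and $M$. We have $\mathbb{E}[(1-s)^M]=(1-qs)^N$, and differentiating $\mathbb{E}[z^K]=(1-\epsilon+\epsilon z)^N$ gives $\mathbb{E}[\binom Krz^{K-r}]=\binom Nr\epsilon^r(1-\epsilon+\epsilon z)^{N-r}$. Take $z=1/(1-s)$ with $0\le s<1$, and use independence and $1+a\le e^a$ to get
\begin{equation}\label{average}
\mathbb{E}\Big[\tbinom Kr(1-s)^{M-K+r}\Big]\le\tbinom Nr\epsilon^r e^{-N\left(qs-\frac{\epsilon s}{1-s}\right)}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\sigma=2\rho(1-\rho)$, so that $1-\sigma\ge(1-\rho)^2$. By~\eqref{qrho} and $p\le\frac12$,
\[
q\sigma\ge2\beta p(1-p),\qquad
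\frac{\sigma}{1-\sigma}\le\frac{2p}{1-p}\le2p(1+2p).
\]
As $2\epsilon\le\beta$, this gives $q\sigma-\frac{\epsilon\sigma}{1-\sigma}\ge\beta p(1-4p)$. Lemmas~\ref{pairs} and~\ref{reduction}, with~\eqref{average} for $r=2$ and $s=\sigma$, now yield
\[
P_e^{(N)}(\mathbf{x})\le N\epsilon\,e^{-N\beta p}+\binom N2\epsilon^2e^{-N\beta p(1-4p)}.
\]
Since $Np=c\log N$ and $N+\binom N2\le N^2$, this proves the inequality in~\eqref{ours}. The asymptotic form follows from $p\log N\to0$.

Finally, $\epsilon<b_\eta$ implies $2\epsilon<\beta$. The ratio of the second term of~\eqref{target} to the bound in~\eqref{ours} is $e\eta N^{c\beta(c\eta-4p)}/\log N$. This ratio is at least $1$ under~\eqref{large}, and it tends to infinity because $p\to0$.
\end{proof}

\section{Conclusions}
Once we condition on which symbols reach the sink, decoding the graph code of~\cite{YKG} is a rank problem for a matrix with i.i.d.\ entries. When $2\epsilon\le1-\varepsilon_0$, checking single rows and pairs of rows bounds the error probability by $\mathcal{O}(N^{2-c(1-\varepsilon_0)})$. This gives the printed bound of~\cite{YKG} for all large $N$, with no sum over Hamming weights and no splitting parameter.

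\appendices
\section{Proof of Corollary~\ref{sparse}}\label{appsparse}
The expected number of edges is $cN\log N$. By Markov's inequality, $\mathcal{G}$ has fewer than $2cN\log N$ edges with probability at least $\frac12$. The error event does not depend on $\mathbf{x}$, so some such graph has error probability at most twice the bound in~\eqref{ours}, for all $\mathbf{x}$. In the point-to-point setting, no parity is lost during encoding, and extra equations cannot cause an error.

\section{Proof of Theorem~\ref{finite}}\label{appfinite}
Write $u=c\eta$ and $b=b'_\eta$. The hypothesis gives $\beta>0$ and $\epsilon<b\le\min(\beta u/2,1/4)$. If the rows of a matrix are dependent, one of them lies in the span of the others. Hence Lemmas~\ref{odlyzko} and~\ref{reduction}, with~\eqref{average} for $r=1$ and $s=\rho\le p\le\frac12$, give
\[
\begin{split}
P_e^{(N)}(\mathbf{x})&\le\mathbb{E}\big[K(1-\rho)^{M-K+1}\big]\le\epsilon Ne^{-Np(\beta-2\epsilon)}\\
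&\le\epsilon Ne^{-Np\beta(1-u)}=:Q.
\end{split}
\]
The second term of~\eqref{target} equals $(eu/p)Q$, so we are done if $eu\ge p$. Otherwise $u<p/e\le1/(2e)$, and
\[
p\beta(1-u)\ge\big(e-\tfrac12\big)\beta u\ge4b.
\]
Since $\epsilon N\le bN\le e^{bN}$ and $b\le\frac14$, we obtain $Q\le e^{-3bN}\le(1-b)^N$, which is the first term.
\end{document}
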